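\documentclass[12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,dsfont,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\begin{frontmatter}

\title{Minimax rates of density estimation under $L^p$ loss and strong mixing,\\ with an application to gamma kernel estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A density on $[0,1]^d$, lying in a $\beta$-H\"older ball of sufficiently large radius, is to be estimated under $L^p$ loss, $1\leq p<\infty$. The data form a stationary sequence whose strong mixing coefficients are bounded by a nonincreasing sequence $\alpha_k\to0$. We show that the rate for independent data remains attainable over this model if and only if $\sum_k k^{(\rho-1)_+}\alpha_k<\infty$, where $\rho=p\beta/(2\beta+d)$. If $\alpha_k\asymp k^{-a}$, the minimax rate is $n^{-\nu}$, where $\nu$ is the least of $\beta/(2\beta+d)$, $a/p$ and $a/(1+a+ad/\beta)$, with an explicit logarithmic factor in case of a tie. The optimal estimator uses the H\"older parameters but not the mixing rate. The minimax exponent is also found when the bivariate densities are bounded by a sufficiently large constant. Finally, for $d=1$ and densities that vanish smoothly at the upper endpoint, we find all triples $(p,\beta,a)$ for which Chen's gamma kernel estimator keeps the rate for independent data.
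\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

\subsection{Overview}

Let $X_1,\ldots,X_n$ be consecutive terms of a strictly stationary sequence with unknown marginal density $f$. If the observations are independent and identically distributed (iid), and $f$ is $\beta$-H\"older with compact support in $\R^d$, the minimax rate under $L^p$ loss is $n^{-\beta/(2\beta+d)}$; see \citet{IH1981} and \citet{Tsybakov2009}. For nonnegative data, \citet{Ouimet2026} proved that the gamma kernel estimator of \citet{Chen2000} attains this rate when $\beta\leq2$ and either $p<3$, or $3\leq p<4$ and $\beta>(p-3)/(p-2)$. It fails when $p\geq4$ or $\beta>2$. Results of the same kind for beta and Dirichlet kernels are due to \citet{BK2011} and \citet{BGKO2023}.

Section~6.3 of \citet{Ouimet2026} asks how far these regions persist for strongly mixing data. Behind this lies a more basic question, because dependence can change the benchmark itself: what is the minimax $L^p$ rate under strong mixing?

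Several sufficient conditions for the iid rate are known. For $p=2$, summability of the strong mixing coefficients is enough \citep[Chapter~1]{Rio2017}. For $p\geq2$, \citet{Viennet1997} requires the absolute regularity coefficients to be summable against $k^{p-2}$. The work closest to ours is that of \citet{DM2017}, who extended her result, for $d=1$ and Besov classes, to weaker coefficients and to all $p\geq1$. They also treated slow decay. For $p\leq2$ and coefficients of order $k^{-a}$ with $a<1$, their bound is $n^{-a\beta/(2\beta+1)}$. Adaptive $L^2$ procedures are studied by \citet{Lerasle2011}, \citet{AJ2017} and \citet{ADD2024}, and \citet{LT2026} give sup-norm bounds for a median-of-means kernel estimator. The density estimation lower bounds invoked in this literature are, to our knowledge, those for independent data. They do not show which mixing conditions are necessary, or which rate is optimal when these conditions fail.

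\subsection{Contributions}

We answer both questions for H\"older balls of sufficiently large radius and all finite $p$. Theorem~\ref{thm:iff} gives a necessary and sufficient condition on the mixing coefficients for the iid rate to be attainable. Theorem~\ref{thm:poly} gives the exact minimax rate for every polynomial mixing rate. One estimator attains all these rates without knowing the coefficients. Theorem~\ref{thm:joint} gives the minimax exponent under the common additional assumption of bounded bivariate densities. Proposition~\ref{prop:linear} shows that in part of the range no linear estimator is optimal. Theorem~\ref{thm:gamma} gives the exact region in which the gamma kernel estimator keeps the iid rate under polynomial mixing.

For example, let $d=1$, $\beta=2$, $p=3$, and let the coefficients be bounded by a multiple of $k^{-a}$. The rate $n^{-2/5}$ is attainable if and only if $a>6/5$. A linear estimator needs at least $a\geq8/5$. The gamma kernel estimator attains the rate if and only if $a>6$.

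The difficulty in the upper bounds is that the dependence must be charged once for all cells of a partition, and not once per cell. Under absolute regularity this is done by the coupling of \citet{Berbee1979}. Strong mixing admits no such dimension-free coupling \citep{Dehling1983}. We replace it by a dimension-free decoupling inequality in $\ell^1$ (Lemma~\ref{lem:decouple}), which we have not found in the literature.

Other ingredients are borrowed. The Hilbert space covariance inequality is that of \citet{DP1982}, and the median of means goes back to \citet{NY1983}. Long holding times were used to show the sharpness of mixing conditions by \citet{DMR1994}. Dyadic induction is a standard route to Rosenthal inequalities \citep[see][]{MP2013}.

\subsection{Outline}

Section~\ref{sec:definitions} defines the models and the estimators, and Section~\ref{sec:scope} comments on their scope. The results are stated in Section~\ref{sec:main}. Section~\ref{sec:episodes} describes the least favorable sequences, and Section~\ref{sec:future} lists open questions. The proofs are in Section~\ref{sec:proofs}, except for those of four lemmas, which are in \ref{app}.

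\section{Definitions and notation}\label{sec:definitions}

Fix an integer $d\geq1$, $\beta>0$ and $p\in[1,\infty)$. Let $m$ be the largest integer smaller than $\beta$, and put
\[
\kappa=\frac d\beta,\qquad \rho=\frac{p\beta}{2\beta+d}=\frac{p}{2+\kappa},\qquad \varphi_n=n^{-\beta/(2\beta+d)}=n^{-1/(2+\kappa)}.
\]
The class $\Sigma(\beta,L)$ consists of the densities supported on $[0,1]^d$ whose partial derivatives of order at most $m$ exist on $(0,\infty)^d$ and are bounded by $L$, those of order $m$ being $(\beta-m)$-H\"older there with constant $L$. For $d=1$, this is the class of \citet{Ouimet2026}.

For two $\sigma$-fields, let $\alpha(\mathcal F,\mathcal G)=\sup_{F\in\mathcal F,G\in\mathcal G}|\PP(F\cap G)-\PP(F)\PP(G)|$. The strong mixing coefficients of a stationary sequence $X=(X_t)_{t\in\Z}$ are
\[
\alpha_X(k)=\alpha\{\sigma(X_t:t\leq0),\sigma(X_t:t\geq k)\},\qquad k\geq1.
\]
The absolute regularity coefficient at lag $k$ is the total variation distance between the joint law of $(X_t)_{t\leq0}$ and $(X_t)_{t\geq k}$ and the product of their laws. It is at least $\alpha_X(k)$.

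A \emph{profile} is a nonincreasing sequence $\alpha=(\alpha_k)_{k\geq1}$ that tends to $0$. By convention, $\alpha_0=1$. We use three models:
\begin{itemize}
\item $\cP(\alpha)$ is the set of strictly stationary laws with marginal density $f\in\Sigma(\beta,L)$ and $\alpha_X(k)\leq\alpha_k$ for all $k\geq1$;
\item $\cP_a$ is $\cP(\alpha)$ for $\alpha_k=Mk^{-a}$, where $a,M>0$ are fixed;
\item $\cP_{a,B}$ is the subset of $\cP_a$ on which $(X_0,X_k)$ has a density bounded by $B$ for every $k\geq1$.
\end{itemize}
With $\|\cdot\|_p$ the norm of $L^p([0,\infty)^d)$, the maximal and minimax risks are
\[
R_n(f_n,\cP)=\sup_{\PP\in\cP}\{\EE(\|f_n-f\|_p^p)\}^{1/p},\qquad r_n(\cP)=\inf_{f_n}R_n(f_n,\cP),
\]
where $f_n$ ranges over all estimators based on $X_1,\ldots,X_n$.

For $d=1$ and $b\in(0,1)$, the gamma kernel estimator is
\[
\hat f_{n,b}(x)=\frac1n\sum_{t=1}^nK_b(x,X_t),\qquad K_b(x,y)=\frac{y^{x/b}e^{-y/b}}{b^{x/b+1}\Gamma(x/b+1)},\qquad x,y\geq0.
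\]

The optimal estimator uses piecewise polynomial wavelets \citep{Alpert1993}. Let $\mathcal D_j$ be the set of half-open dyadic cubes of side $2^{-j}$ in $[0,1)^d$. Let $\mathcal V_j$ be the space of functions that are polynomials of degree at most $m$ on each of these cubes. Fix an orthonormal basis $(\psi_e)$ of $\mathcal V_1$ that contains a basis of $\mathcal V_1\ominus\mathcal V_0$. For $Q\in\mathcal D_j$, let $\psi_{Q,e}$ be $\psi_e$ transported to $Q$ by translation and dilation, with the same sup-norm. All indices $e$ are used when $j=0$, and only those of $\mathcal V_1\ominus\mathcal V_0$ when $j\geq1$. By Taylor's formula, every $f\in\Sigma(\beta,L)$ satisfies, almost everywhere,
\[
f=\sum_{j\geq0}\sum_{Q\in\mathcal D_j}\sum_e\theta_{Q,e}\psi_{Q,e},\qquad \theta_{Q,e}=\frac{\EE\psi_{Q,e}(X_0)}{|Q|},\qquad |\theta_{Q,e}|\leq\tau_j=C_02^{-j\beta},
\]
for a constant $C_0$ depending on $\beta$, $d$ and $L$.

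Let $q=\lfloor p\rfloor+1$ and $N=\lfloor n/(4q)\rfloor$. Take $2q-1$ blocks of $N$ consecutive observations, separated by gaps of length $N$, and average $|Q|^{-1}\psi_{Q,e}(X_t)$ over each block. Let $\tilde\theta_{Q,e}$ be the median of these averages, projected onto $[-\tau_j,\tau_j]$. Define
\begin{equation}\label{eq:estimator}
\tilde f_n=\sum_{j\geq0}\sum_{Q\in\mathcal D_j}\sum_e\tilde\theta_{Q,e}\psi_{Q,e}.
\end{equation}
The series converges uniformly.

Throughout, $n$ is large. The positive constants $c,C$ may change from line to line. They may depend on $d,\beta,p,L,B$ and the profile, but not on $n$, $b$ or the law within the model.

\section{Scope of the formulation}\label{sec:scope}

The model $\cP(\alpha)$ restricts only the marginal density and the mixing coefficients. It allows ties and long stays in small regions. The model $\cP_{a,B}$ excludes ties and limits such stays. All the sequences in our lower bounds satisfy the same bounds on their absolute regularity coefficients. Every result below therefore also holds with absolute regularity in place of strong mixing.

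The estimator \eqref{eq:estimator} depends on $\beta$, $L$ and $p$, but has no bandwidth. Dependence can inflate the variance by different amounts in different places. The projection onto $[-\tau_j,\tau_j]$ caps the error at each location and level, so this inflation need not be estimated. Levels with $2^{jd}>n$ can be dropped at a cost of order $n^{-\beta/d}\leq\varphi_n$.

The analysis of \eqref{eq:estimator} uses the smoothness of $f$ only inside the cube. The smooth vanishing of $f$ at the upper faces, which is built into $\Sigma(\beta,L)$, is needed only for the gamma kernel.

\section{Main results}\label{sec:main}

In all the statements, $L$ is sufficiently large, depending on $\beta$ and $d$.

\begin{theorem}\label{thm:iff}
Let $\alpha$ be any profile. If
\begin{equation}\label{eq:condition}
\sum_{k\geq1}k^{(\rho-1)_+}\alpha_k<\infty,
\end{equation}
then $r_n\{\cP(\alpha)\}\asymp R_n\{\tilde f_n,\cP(\alpha)\}\asymp\varphi_n$. If \eqref{eq:condition} fails, then $r_n\{\cP(\alpha)\}/\varphi_n\to\infty$.
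\end{theorem}

\begin{theorem}\label{thm:poly}
Let $a>0$ and
\[
\nu=\min\left\{\frac{\beta}{2\beta+d},\ \frac ap,\ \frac{a}{1+a+ad/\beta}\right\}.
\]
Then
\[
r_n(\cP_a)\asymp R_n(\tilde f_n,\cP_a)\asymp
\begin{cases}
n^{-\nu}&\text{if only one of the three terms equals $\nu$},\\
n^{-\nu}(\ln n)^{\nu/a}&\text{otherwise}.
\end{cases}
\]
\end{theorem}

\begin{remark}
The first term is active when $a\geq\max(1,\rho)$. The third is active when $a\leq1$ and $p\leq1+a+a\kappa$. The second is active elsewhere. The three regions meet at $a=1$, $p=2+\kappa$. For $d=1$, $a<1$ and $p\leq2$, the exponent $\nu$ is strictly larger than the exponent $a\beta/(2\beta+1)$ recalled in Section~\ref{sec:intro}.

The lower bound $n^{-a/p}$ comes from an event of small probability, so it relies on the $p$th moment in the risk. The necessity of \eqref{eq:condition} does not. The proof shows that, if \eqref{eq:condition} fails, then for every $K$, all large $n$ and every estimator, the loss exceeds $K\varphi_n$ with probability at least $1/7$ under some law of the model.
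\end{remark}

\begin{theorem}\label{thm:joint}
Let $a>0$, let $B$ be sufficiently large depending on $d$, and put
\[
\nu^\star=\min\left\{\frac{\beta}{2\beta+d},\ \frac ap,\ \frac{a}{1+a+a\min(d/\beta,1)}\right\}.
\]
Then $cn^{-\nu^\star}\leq r_n(\cP_{a,B})\leq Cn^{-\nu^\star}\ln n$. If only one of the three terms equals $\nu^\star$, then $r_n(\cP_{a,B})\asymp n^{-\nu^\star}$.
\end{theorem}

\begin{remark}
Bounded bivariate densities do not change the exponent when $\beta\geq d$. When $\beta<d$, the iid rate holds as soon as $a>\max(\rho,\beta/d)$, which allows nonsummable coefficients if $\rho<1$. \citet{DebM2024} found a related phenomenon for empirical processes indexed by large classes.
\end{remark}

The next result covers all kernel and projection estimators with deterministic tuning, whether the kernel is symmetric or not and whatever its sign.

\begin{proposition}\label{prop:linear}
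Let $p>1$ and $a>0$. Every estimator $f_n(x)=n^{-1}\sum_{t=1}^nK_n(x,X_t)$, with $K_n$ deterministic and measurable, satisfies
\[
R_n(f_n,\cP_a)\geq c\,n^{-a/\{p+(p-1)d/\beta\}}.
\]
\end{proposition}

In particular, if $p>2$ and $\max(1,\rho)<a<\rho+(p-1)d/(2\beta+d)$, the iid rate is attainable, but every such estimator misses it by a power of $n$.

\begin{theorem}\label{thm:gamma}
Let $d=1$ and $a>0$. There is a deterministic sequence $(b_n)\subseteq(0,1)$ with $R_n(\hat f_{n,b_n},\cP_a)\leq C\varphi_n$ if and only if the following three conditions hold:
\begin{itemize}
\item[{\rm(i)}] $\beta\leq2$ and $p<4$;
\item[{\rm(ii)}] $a>\max\{1,\,2p/(4-p)\}$;
\item[{\rm(iii)}] either $p\leq2$, or $\beta(p-2)\geq p-3+2(p-1)/a$.
\end{itemize}
In that case, one can take $b_n=n^{-2/(2\beta+1)}$.
\end{theorem}

\begin{remark}
These regions increase with $a$, and their union is exactly the region in Theorem~1 of \citet{Ouimet2026}. Under $L^2$ loss, the gamma kernel needs $a>2$, whereas $a>1$ is enough for $\tilde f_n$. The reason is that the kernel is narrow near the origin, and the sequence may linger there.
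\end{remark}

\section{Illustration: sequences built from episodes}\label{sec:episodes}

The lower bounds all come from one construction. Fix a background density $g$ and finitely many \emph{types} $i$. Each type has an integer length $\ell_i\geq1$, a weight $w_i>0$ and a random probability measure $H_i$. Put $w=\sum_iw_i$.

Independently for each $t\in\Z$ and each type $i$, a Poisson number of \emph{episodes}, with mean $w_i/\ell_i$, start at time $t$. Each of them covers the times $t,\ldots,t+\ell_i-1$ and carries an independent copy of $H_i$, called its \emph{mark}. An episode \emph{serves} time $t$ if it is the only episode covering $t$. Given the episodes and their marks, the $X_t$ are independent. The law of $X_t$ is the mark of the episode serving $t$ if there is one, and has density $g$ otherwise.

\begin{lemma}\label{lem:episodes}
The sequence $(X_t)$ is strictly stationary, with marginal law
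\[
(1-we^{-w})\,g+e^{-w}\sum_iw_i\,\EE H_i.
\]
Its absolute regularity coefficient at lag $k$ is at most $2\sum_{i:\ell_i>k}w_i$.
\end{lemma}

\begin{proof}
The numbers of episodes of each type that cover time $0$ are independent Poisson variables with means $w_i$. This gives the marginal law.

Now delete all the episodes that start at a time $t\leq0$, keeping the rest of the randomness. This yields a sequence $(X'_t)_{t\geq k}$ that is independent of $(X_t)_{t\leq0}$. It equals $(X_t)_{t\geq k}$ unless a deleted episode covers time $k$, which has probability at most $\sum_{i:\ell_i>k}w_i$. The triangle inequality for total variation concludes.
\end{proof}

The observations served by one episode may be many, but together they reveal at most its mark. This explains the three terms in Theorem~\ref{thm:poly}.
\begin{itemize}
\item Episodes of length $1$ give the iid rate.
\item With probability of order $n^{-a}$, a single episode covers the whole sample and hides the background. This gives $n^{-a/p}$.
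\item A perturbation of height $\e$ on cells of volume $\e^\kappa$ can be carried by about one episode per cell, of length $\ell=n\e^{1+\kappa}$. The mixing condition allows this when $\e\leq\ell^{-a}$, which gives the third term.
\end{itemize}

\section{Discussion and future research directions}\label{sec:future}

The estimator \eqref{eq:estimator} adapts to the dependence but not to $\beta$. We do not know the cost of adapting to both. The logarithmic factors at the ties in Theorem~\ref{thm:joint} are not determined, and Proposition~\ref{prop:linear} gives only a lower bound for linear estimators.

Theorem~\ref{thm:gamma} concerns the iid rate over $\cP_a$. By Theorem~\ref{thm:iff}, it characterizes the minimaxity of the gamma kernel estimator when $a>\max(1,\rho)$. It does not say whether that estimator attains the slower rates of Theorem~\ref{thm:poly}, nor how its region grows when the bivariate densities are bounded.

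\section{Proofs}\label{sec:proofs}

For random elements $F,G$ of a separable Hilbert space, write $\Cov(F,G)=\EE\langle F,G\rangle-\langle\EE F,\EE G\rangle$. The first lemma is essentially due to \citet{DP1982}.

\begin{lemma}\label{lem:hilbert}
If $\|F\|\leq A$ and $\|G\|\leq A'$ almost surely, then $|\Cov(F,G)|\leq8AA'\alpha\{\sigma(F),\sigma(G)\}$.
\end{lemma}

\begin{lemma}\label{lem:decouple}
Let $Y_1,\ldots,Y_T$ be random vectors in $\R^D$ with $\|Y_t\|_{\ell^1}\leq1$. Suppose that $\alpha\{\sigma(Y_u:u\leq t),\sigma(Y_u:u\geq t+k)\}\leq\bar\alpha(k)$ for all $t$ and $k$. Let $Y_1^\ast,\ldots,Y_T^\ast$ be independent, with $Y_t^\ast$ distributed as $Y_t$. Then, for an absolute constant $C$,
\[
\Big|\EE\Big\|\sum_tY_t\Big\|_{\ell^1}-\EE\Big\|\sum_tY_t^\ast\Big\|_{\ell^1}\Big|\leq CT\sum_{i\geq0}\bar\alpha(2^i).
\]
\end{lemma}

\subsection{Upper bounds in Theorems~\ref{thm:iff}, \ref{thm:poly} and~\ref{thm:joint}}

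\textbf{Step 1: Reduction to first moments.}
Let $\sigma_Q$ be the largest, over $e$, of the mean absolute errors of a single block average as an estimator of $\theta_{Q,e}$. Let $\phi_Q$ be a function $\psi_{Q,e}$ that attains this maximum.

If the median is farther than $u$ from $\theta_{Q,e}$, then so are at least $q$ block averages. For $q$ given blocks, this has probability at most $(\sigma_Q/u)^q+q\alpha_N$, by Markov's inequality and the definition of strong mixing. The projection does not increase the error, and it bounds the error by $2\tau_j$. Since $q>p$, integration over $u\in(0,2\tau_j)$ gives
\begin{equation}\label{eq:median}
\EE|\tilde\theta_{Q,e}-\theta_{Q,e}|^p\leq C\{\min(\sigma_Q,\tau_j)^p+\tau_j^p\alpha_N\}.
\end{equation}
Write $\sigma_j(x)=\sigma_Q$ for $x\in Q\in\mathcal D_j$. By Minkowski's inequality,
\[
\{\EE(\|\tilde f_n-f\|_p^p)\}^{1/p}\leq C\Big\|\sum_j\min(\sigma_j,\tau_j)\Big\|_p+C\alpha_N^{1/p}.
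\]

For $i\geq0$, let $J_i(x)$ be the first level $j$ with $\sigma_j(x)>2^{-i-1}\tau_j$, and set $\tau_\infty=0$ if there is none. Note that
\[
\min(\sigma_j,\tau_j)\leq\sum_{i\geq0}2^{-i}\tau_j\ind\{\sigma_j>2^{-i-1}\tau_j\},
\]
and that $\tau_j$ decays geometrically. Hence
\begin{equation}\label{eq:stopping}
\{\EE(\|\tilde f_n-f\|_p^p)\}^{1/p}\leq C\sum_{i\geq0}2^{-i}\|\tau_{J_i}\|_p+C\alpha_N^{1/p}.
\end{equation}

\bigskip
\textbf{Step 2: A bound for every profile.}
Put $z_{Q,t}=|\Cov\{\phi_Q(X_0),\phi_Q(X_t)\}|$ and $V_Q(\ell)=\sum_{|t|<\ell}z_{Q,t}$. Let $\cJ$ be any family of disjoint dyadic cubes. The vector $(\phi_Q(X_t))_{Q\in\cJ}$ has at most one nonzero coordinate. The boundedness of $f$ and Lemma~\ref{lem:hilbert}, applied with suitable signs on the coordinates, give
\begin{equation}\label{eq:cov}
z_{Q,t}\leq C|Q|,\qquad\sum_{Q\in\cJ}z_{Q,t}\leq C\alpha_{|t|}.
\end{equation}
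Let
\[
\bar\rho=\max(\rho,1),\qquad\Lambda_n=\Big\{\sum_{t=0}^n(t+1)^{\bar\rho-1}\alpha_t\Big\}^{1/\bar\rho},\qquad\lambda_Q=\frac{V_Q(N)}{|Q|}.
\]
For numbers $y_t\in[0,1]$, telescoping shows that $(\sum_{t\geq0}y_t)^{\bar\rho}\leq\bar\rho\sum_{t\geq0}(t+1)^{\bar\rho-1}y_t$, as in \citet{Viennet1997}. Together with \eqref{eq:cov}, this gives $\sum_{Q\in\cJ}|Q|\lambda_Q^{\bar\rho}\leq C\Lambda_n^{\bar\rho}$. By Jensen's inequality,
\[
\sum_{Q\in\cJ}|Q|\lambda_Q^\rho\leq C\Lambda_n^\rho.
\]

Take for $\cJ$ the cubes at which $J_i$ stops, which are disjoint. If $Q\in\cJ$ has level $j$, then $|Q|=(\tau_j/C_0)^\kappa$ and
\[
4^{-i-1}\tau_j^2<\sigma_Q^2\leq\frac{\lambda_Q}{N|Q|}.
\]
Thus $\tau_j^p\leq C(4^i\lambda_Q/n)^\rho$, and $\|\tau_{J_i}\|_p\leq C(4^i\Lambda_n/n)^{1/(2+\kappa)}$. The series in \eqref{eq:stopping} converges because $\kappa>0$. By monotonicity, $\alpha_N\leq C(\Lambda_n/n)^{\bar\rho}$, and so $\alpha_N\leq C(\Lambda_n/n)^\rho$. Therefore
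\begin{equation}\label{eq:general}
R_n\{\tilde f_n,\cP(\alpha)\}\leq C(\Lambda_n/n)^{1/(2+\kappa)}.
\end{equation}
This is the upper bound in Theorem~\ref{thm:iff}.

If $\alpha_k=Mk^{-a}$, then $\Lambda_n^{\bar\rho}$ has order $1$, $\ln n$ or $n^{\bar\rho-a}$, according as $a>\bar\rho$, $a=\bar\rho$ or $a<\bar\rho$. So \eqref{eq:general} is also the upper bound in Theorem~\ref{thm:poly} when $a\geq1$.

\bigskip
\textbf{Step 3: Decoupling.}
From now on, $\alpha_k=Mk^{-a}$. Let $\cJ\subseteq\mathcal D_j$. We claim that, for every integer $\ell\geq1$,
\begin{equation}\label{eq:L1}
\sum_{Q\in\cJ}|Q|\sigma_Q\leq C\sum_{Q\in\cJ}\{V_Q(\ell)/n\}^{1/2}+C\ell^{-a}.
\end{equation}
The left-hand side is $N^{-1}$ times the expected $\ell^1$ norm of $\sum_{t=1}^N(\phi_Q(X_t)-\EE\phi_Q(X_t))_{Q\in\cJ}$. If $\ell\geq N$, the claim follows from the Cauchy--Schwarz inequality.

Otherwise, cut this sum into consecutive pieces of length $\ell$, the last one possibly shorter, and treat the odd and even pieces separately. Each piece has $\ell^1$ norm at most $C\ell$, and there are at most $2N/\ell$ pieces. Those of one parity satisfy the mixing assumption of Lemma~\ref{lem:decouple} with $\bar\alpha(k)=\alpha_{k\ell}$. Replacing them by independent copies thus costs at most $CN\sum_i\alpha_{2^i\ell}\leq CN\ell^{-a}$. After the replacement, coordinate $Q$ of the sum has variance at most $NV_Q(\ell)$. This proves \eqref{eq:L1}.

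\bigskip
\textbf{Step 4: The case $a<1$.}
Let $v=2^{-jd}$ and $0<u\leq C_0$. Let $\cJ=\{Q\in\mathcal D_j:\sigma_Q>u\}$, and let $s$ be the total volume of these cubes. By \eqref{eq:cov}, $\sum_{Q\in\cJ}V_Q(\ell)\leq C\ell^{1-a}$. Hence \eqref{eq:L1} and the Cauchy--Schwarz inequality give
\[
us\leq C\{s\ell^{1-a}/(nv)\}^{1/2}+C\ell^{-a},\qquad\text{so}\qquad s\leq\frac{C\ell^{1-a}}{nvu^2}+\frac{C\ell^{-a}}{u}.
\]
If $nvu\geq1$, the choice $\ell=\lceil nvu\rceil$ gives $s\leq C(nvu)^{-a}/u$. If $nvu<1$, the same bound holds because $s\leq1$.

Now take $u=2^{-i-1}\tau_j$, and put $\gamma=1+a+a\kappa$. Then
\[
\|\tau_{J_i}\|_p^p\leq C\sum_j\tau_j^p\min\{1,\,2^{i(1+a)}n^{-a}\tau_j^{-\gamma}\}\leq C\{2^{i(1+a)}n^{-a}\}^{p/\max(p,\gamma)}(\ln n)^{\ind\{p=\gamma\}}.
\]
Since $\gamma>1+a$, the series in \eqref{eq:stopping} converges, and
\[
R_n(\tilde f_n,\cP_a)\leq Cn^{-a/\max(p,\gamma)}(\ln n)^{\ind\{p=\gamma\}/p}.
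\]
For $a<1$, one has $\nu=a/\max(p,\gamma)<1/(2+\kappa)$. This completes the upper bound in Theorem~\ref{thm:poly}.

\bigskip
\textbf{Step 5: Bounded bivariate densities.}
If $\kappa\leq1$, then $\nu^\star=\nu$, and the upper bound in Theorem~\ref{thm:joint} follows from the one just proved.

If $\kappa>1$, use a single level $j$, with $2^{-j}\asymp n^{-1/(2\beta+d)}$. Expand the projection of $f$ onto $\mathcal V_j$ in transported copies of an orthonormal basis of $\mathcal V_0$. Its coefficients are bounded by a constant $C_1$, and it is uniformly within $C\varphi_n$ of $f$. Estimate each coefficient by the median of its block averages, projected onto $[-C_1,C_1]$. Define $\sigma_Q$ and $\phi_Q$ as in Step~1 for this basis. Then \eqref{eq:L1} holds, and \eqref{eq:median} holds with $C_1$ in place of $\tau_j$. The risk is at most
\[
C\{\varphi_n+\|\min(\sigma_j,1)\|_p+n^{-a/p}\}.
\]

Under $\cP_{a,B}$, one has $V_Q(\ell)\leq C(v+\ell v^2)$, where $v=2^{-jd}$ and $(nv)^{-1/2}\asymp\varphi_n$. By \eqref{eq:L1}, the volume $s$ of $\{\sigma_j>u\}$ satisfies
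\[
us\leq Cs\{\varphi_n+(\ell/n)^{1/2}\}+C\ell^{-a}.
\]
Let $u\geq C'\varphi_n$ and $\ell=\lfloor c'nu^2\rfloor$, with $c'$ small and then $C'$ large. Then $\ell\geq1$, and the first term on the right is at most $us/2$. So $s\leq Cn^{-a}u^{-1-2a}$. Integrating against $pu^{p-1}\rd u$ on $(0,1)$ bounds the risk by
\[
C\varphi_n+Cn^{-a/\max(p,1+2a)}(\ln n)^{\ind\{p=1+2a\}/p},
\]
which is the required bound.

\subsection{Lower bounds in Theorems~\ref{thm:iff}, \ref{thm:poly} and~\ref{thm:joint}}

Fix a density $f_0$ that is supported on $[0,1]^d$, equals $1$ on $[0,1/2]^d$, and has bounded derivatives of all orders on $(0,\infty)^d$. Fix a nonzero smooth function $\chi$, compactly supported in $(0,1)^d$, with $\int\chi=0$ and $|\chi|\leq1$. Let $\chi_Q$ be its transported copy on a cube $Q$.

The next lemma applies Assouad's method to the sequences of Section~\ref{sec:episodes}. It involves finitely many \emph{regions} $A$. Each region has a volume $s_A$, a cell side $h_A$ and a group volume $v_A$. It also has its own finite set $I_A$ of types, each with a length $\ell_i$ and two positive numbers $\mu_i,\delta_i$. Put $\e_A=\sum_{i\in I_A}\mu_i\delta_i$.

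\begin{lemma}\label{lem:assouad}
Suppose that $\sum_As_A\leq2^{-d}$ and that, for all regions $A$, types $i$ and lags $k\geq1$:
\begin{itemize}
\item[{\rm(a)}] $h_A^d\leq v_A\leq s_A$, \ $\sum_{i\in I_A}\mu_i\leq1/2$, \ $\delta_i\leq1/2$, \ $\ell_i\leq n$, \ and $\e_A\leq h_A^\beta$;
\item[{\rm(b)}] $2\sum_As_A\sum_{i\in I_A:\,\ell_i>k}\mu_i\leq\alpha_k$;
\item[{\rm(c)}] $nv_A\sum_{i\in I_A}\mu_i\delta_i^2/\ell_i\leq1/16$.
\end{itemize}
Then, for every estimator $f_n$, there is a law in $\cP(\alpha)$ under which
\[
\PP\Big(\|f_n-f\|_p^p\geq c\sum_As_A\e_A^p\Big)\geq\frac17,
\]
where $c>0$ depends only on $p$ and $d$. If moreover $\sum_{i\in I_A:\,\ell_i\geq2}\mu_i\leq v_A$ for all $A$, the bivariate densities of this law are bounded by a constant depending only on $d$.
\end{lemma}

\textbf{Step 1: The iid rate.}
Take one region and one type, with $s=2^{-d}$, $h=n^{-1/(2\beta+d)}$, $v=h^d$, $\ell=1$, $\mu=1/2$ and $\delta=h^\beta/4$. Lemma~\ref{lem:assouad} gives the classical bound $r_n\geq c\varphi_n$ in all three models.

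\bigskip
\textbf{Step 2: Short episodes.}
Let $\ell$ range over the powers of $2$ in $[1,\ell_0]$, and put $u_\ell=c_0(\alpha_\ell-\alpha_{2\ell})$. Here $c_0\in(0,1]$ is fixed so that $c_0\alpha_1\leq2^{-d}$, and lengths with $u_\ell=0$ are discarded. Then $\sum_\ell u_\ell\leq2^{-d}$ and $\sum_{\ell>k}u_\ell\leq\alpha_k$, which gives (b) in both of the following configurations.

\emph{One common region.} Let $\Lambda=\sum_\ell\ell u_\ell$ and $\e=\{\Lambda/(16n)\}^{1/(2+\kappa)}$. Take $s=2^{-d}$, $h=\e^{1/\beta}$ and $v=h^d$. Use one type for each length, with $\mu_\ell=u_\ell$ and $\delta_\ell=\ell\e/\Lambda$. Then $\e_A=\e$, and (c) holds with equality. Provided that (a) holds,
\begin{equation}\label{eq:common}
r_n\{\cP(\alpha)\}\geq c\,\varphi_n\Big(\sum_{\ell\leq\ell_0}\ell u_\ell\Big)^{1/(2+\kappa)}.
\end{equation}

\emph{One region for each length.} Let $\e_\ell=\{\ell/(32n)\}^{1/(2+\kappa)}$. Take $s=u_\ell$, $h=\e_\ell^{1/\beta}$, $v=h^d$, $\mu=1/2$ and $\delta=2\e_\ell$. Again (c) holds with equality. Provided that (a) holds,
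\begin{equation}\label{eq:separate}
r_n\{\cP(\alpha)\}\geq c\,\varphi_n\Big(\sum_{\ell\leq\ell_0}\ell^\rho u_\ell\Big)^{1/p}.
\end{equation}

For fixed $\ell_0$, condition (a) holds for all large $n$, and $c$ does not depend on $\ell_0$. Since $\alpha_k\to0$, summation by parts and Cauchy condensation show that $\sum_\ell\ell^{\bar\rho}u_\ell=\infty$ when \eqref{eq:condition} fails. Let $n\to\infty$ and then $\ell_0\to\infty$, in \eqref{eq:common} if $\rho\leq1$ and in \eqref{eq:separate} if $\rho>1$. This completes the proof of Theorem~\ref{thm:iff}.

If $\alpha_k=Mk^{-a}$, then $u_\ell\asymp\ell^{-a}$, and (a) also holds for $\ell_0=n^\eta$ with $\eta>0$ small. Hence $r_n(\cP_a)\geq c\varphi_n(\ln n)^{1/(2+\kappa)}$ when $a=1$, and $r_n(\cP_a)\geq c\varphi_n(\ln n)^{1/p}$ when $a=\rho$.

\bigskip
\textbf{Step 3: Long episodes.}
Let $\kappa_\ast=\kappa$ for $\cP_a$, and $\kappa_\ast=\min(\kappa,1)$ for $\cP_{a,B}$. Put $\gamma_\ast=1+a+a\kappa_\ast$. For each power of two $\e\in[n^{-a/\gamma_\ast},n^{-a/(\gamma_\ast+\kappa_\ast/2)}]$, take one region and one type, with
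\[
s=c_0n^{-a}\e^{-\gamma_\ast},\quad h=\e^{1/\beta},\quad v=\e^{\kappa_\ast},\quad\ell=\lceil n\e^{1+\kappa_\ast}\rceil,\quad\mu=\e/4,\quad\delta=1/2.
\]
The volumes $s$ form a geometric sequence bounded by $c_0$, and $s\geq c_0\e^{\kappa_\ast/2}\geq v$ for large $n$. The products $s\mu=(c_0/4)(n\e^{1+\kappa_\ast})^{-a}$ are also geometric, so those with $\ell>k$ sum to at most $Cc_0k^{-a}$. For small $c_0$, all the assumptions of Lemma~\ref{lem:assouad} hold. If $\kappa_\ast\leq1$, then $\mu\leq v$, and the bivariate densities are bounded. In both models, therefore,
\[
r_n^p\geq c\,n^{-a}\sum_\e\e^{p-\gamma_\ast}.
\]
The smallest $\e$ gives $r_n\geq cn^{-a/\gamma_\ast}$. If $p=\gamma_\ast$, the whole sum gives $r_n^p\geq cn^{-a}\ln n$.

\bigskip
\textbf{Step 4: One episode covering the sample.}
Take a single type, with $\ell=2n$, $w=\min(1,\alpha_{2n})/2$ and deterministic mark $f_0$. Consider the two backgrounds $f_0$ and $f_0+\chi_Q$, where $Q=[0,1/2)^d$. By Lemma~\ref{lem:episodes}, both laws belong to $\cP_{a,B}$, and their marginal densities are at $L^p$ distance at least $c$.

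Let $E$ be the event that exactly one episode meets $\{1,\ldots,n\}$ and that it covers this set. Then $\PP(E)\geq(w/2)e^{-3w/2}\geq cn^{-a}$. Given $E$, the sample is iid with density $f_0$ under both laws. The triangle inequality on $E$ shows that $r_n^p\geq cn^{-a}$ in both models.

\bigskip
Steps 1, 3 and 4 give the lower bounds $cn^{-\nu}$ and $cn^{-\nu^\star}$. A tie in Theorem~\ref{thm:poly} occurs only if $a=1$ and $\nu=1/(2+\kappa)$, or if $\nu=a/p$ and either $a=\rho$ or $p=\gamma$. In each case, Step~2 or Step~3 supplies the factor $(\ln n)^{\nu/a}$. This completes the proofs of Theorems~\ref{thm:poly} and~\ref{thm:joint}.

\subsection{Proof of Proposition~\ref{prop:linear}}

Let $R=R_n(f_n,\cP_a)$. It is positive, and we may assume that it is smaller than a small constant. Write $Kg(x)=\int K_n(x,y)g(y)\rd y$. Since iid sequences belong to the model, Jensen's inequality gives $\|Kf-f\|_p\leq R$ for all $f\in\Sigma(\beta,L)$.

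Choose a power of two $h$ with $C_1R\leq h^\beta\leq2^\beta C_1R$, and tile $[0,1/2)^d$ with cubes $Q$ of side $h$. Apply the bias bound to $f=f_0+h^\beta\sum_Q\omega_Q\chi_Q$ and average over the signs $\omega_Q=\pm1$. By convexity,
\[
\sum_Q\int_Q|K\chi_Q-\chi_Q|^p\leq R^ph^{-\beta p}\leq C_1^{-p}.
\]
Since $\sum_Q\|\chi_Q\|_p^p=2^{-d}\|\chi\|_p^p$, a large enough $C_1$ gives $\sum_Q\int_Q|K\chi_Q|^p\geq c$. By H\"older's inequality, $|K\chi_Q(x)|^p\leq h^{d(p-1)}\int_Q|K_n(x,y)|^p\rd y$. Hence, if $Y$ has density $f_0$,
\[
\EE\|K_n(\cdot,Y)\|_p^p\geq ch^{-d(p-1)}\geq cR^{-\kappa(p-1)}.
\]

Now use the episodes of the last Step~4, with background $f_0$ and with the point mass at $Y$ as the mark. The marginal density is $f_0$. On $E$, one has $f_n=K_n(\cdot,Y)$. As $R$ is small and $p>1$, it follows that $R^p\geq cn^{-a}R^{-\kappa(p-1)}$, which is the claim.

\subsection{Proof of Theorem~\ref{thm:gamma}}

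We use the following facts from \citet{Ouimet2026}. They hold for $\beta\leq2$, large $L$, and $b\in(0,1)$.
\begin{itemize}
\item[(F1)] For $x>0$, $\sup_yK_b(x,y)\leq C\{b(x+b)\}^{-1/2}$. For $x\geq3$, $\sup_{y\leq1}K_b(x,y)\leq C(xb)^{-1/2}e^{-cx/b}$. For $f\in\Sigma(\beta,L)$, $\|\EE\hat f_{n,b}-f\|_p\leq Cb^{\beta/2}$. See Steps~2 and~4 of the proof of Theorem~1 there.
\item[(F2)] For iid data, the maximal risk is at least $cb^{\beta/2}$. For small $b$, it is at least $c(nb^{1/2})^{-1/2}$ if $nb^{1/2}$ exceeds a constant, and at least $n^{-o(1)}$ if $nb^{1/2}$ stays bounded. See Lemmas~1 and~3 and the proofs of Propositions~1 and~2 there.
\end{itemize}
We also use Proposition~1 of that paper: if $\beta>2$, no bandwidth sequence attains $\varphi_n$, even for iid data.

Put $\zeta=1/2+1/a$. Then the conditions $p<4$ and $a>2p/(4-p)$ together are equivalent to $p\zeta<2$. The inequality in (iii) reads
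\begin{equation}\label{eq:iii}
\beta(p-1)+1-(p-1)\zeta\geq\beta p/2.
\end{equation}

\begin{lemma}\label{lem:rosenthal}
Let $d=1$ and let the law of $X$ belong to $\cP_a$. Let $I$ be an interval of length $s\leq3$, let $v>0$, and put $\ell=\lceil s^{-1/a}\rceil$. Suppose that, for all $x\in I$ and all $y$,
\[
0\leq K(x,y)\leq C/v,\qquad\int_IK(x',y)\rd x'\leq C,\qquad\EE K(x,X_0)\leq C.
\]
Put $Y_t(x)=K(x,X_t)-\EE K(x,X_t)$. If $p\leq2$ and $a>1$, or if $2<p<4$ and $a>2(p-1)$, then
\[
\int_I\EE\Big|\frac1n\sum_{t=1}^nY_t(x)\Big|^p\rd x\leq Cs\Big\{\Big(\frac\ell{nv}\Big)^{p/2}+\ind\{p>2\}\Big(\frac\ell{nv}\Big)^{p-1}\Big\}.
\]
\end{lemma}

\textbf{Step 1: Sufficiency.}
Log-convexity gives $\Gamma(k+1+\theta)\geq k!\,(k+1)^\theta/2$ for integers $k\geq0$ and $\theta\in[0,1]$. Hence $z^{k+\theta}/\Gamma(k+1+\theta)\leq2\{z^k/k!+z^{k+1}/(k+1)!\}$ for $z\geq0$. It follows that $\int_0^\infty K_b(x,y)\rd x\leq4$ for all $y$.

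Assume (i)--(iii), and let $b=n^{-2/(2\beta+1)}$, so that $nb^{1/2}=b^{-\beta}$ and $\varphi_n=b^{\beta/2}$. Note that $2p/(4-p)\geq2(p-1)$, because $(p-2)^2\geq0$. Lemma~\ref{lem:rosenthal} therefore applies, with $v=(bs)^{1/2}$, to $I=[0,b]$ with $s=b$, and to $I=[s,2s]$ with $s=2^kb<3$. In each case $\ell/(nv)\asymp b^\beta s^{-\zeta}$. By (F1), the range $x\geq3$ contributes an exponentially small amount. Summing over $s$ gives
\[
\EE\|\hat f_{n,b}-\EE\hat f_{n,b}\|_p^p\leq Cb^{\beta p/2}\sum_ss^{1-p\zeta/2}+C\ind\{p>2\}\,b^{\beta(p-1)}\sum_ss^{1-(p-1)\zeta}.
\]
The first sum is bounded because $p\zeta<2$.

If $(p-1)\zeta\leq1$, the second sum is at most $C\ln n$, and $\beta(p-1)>\beta p/2$ when $p>2$. If $(p-1)\zeta>1$, it is at most $Cb^{1-(p-1)\zeta}$, and \eqref{eq:iii} applies. In all cases the right-hand side is at most $C\varphi_n^p$. The bias bound in (F1) concludes.

\bigskip
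\textbf{Step 2: Necessity of (i) and (ii).}
Suppose that $R_n(\hat f_{n,b},\cP_a)\leq C\varphi_n$ for some $b=b_n$. The model contains the iid sequences. Hence $\beta\leq2$, and (F2) forces $b\asymp n^{-2/(2\beta+1)}$. Theorem~\ref{thm:iff} gives $a>1$. It remains to show that $p\zeta<2$.

Fix $i_0$. For $1\leq i\leq i_0$, take a type with $\ell_i=2^i$ and $w_i=c_02^{-ai}$. Its mark is the point mass at a uniform point of $A_i=[2^{-ai}/2,2^{-a(i-1)}/2]$. For a small $c_0$ not depending on $i_0$, Lemma~\ref{lem:episodes} shows that the background can be chosen so that the marginal density is $f_0$, and that the law belongs to $\cP_a$.

Let $\pi_i(k)$ be the probability that times $0$ and $k\neq0$ are served by the same episode, of type $i$. Then $\pi_i(k)\geq e^{-2w}w_i(1-|k|/\ell_i)_+$. If the two times are not served by the same episode, then $X_0$ and $X_k$ are independent given the positions and types of the episodes, with bounded densities. Also, $b^{1/2}\int K_b(x,y)^2g(y)\rd y\to g(x)/(2\sqrt{\pi x})$ for every bounded $g$ that is continuous at $x>0$ \citep{Chen2000}. For $x$ in the interior of $A_i$, it follows that
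\[
nb^{1/2}\Var\{\hat f_{n,b}(x)\}\longrightarrow\frac1{2\sqrt{\pi x}}\Big\{1+\frac1{|A_i|}\sum_{k\neq0}\pi_i(k)\Big\}\geq c\,x^{-1/2}\ell_i\geq c\,x^{-\zeta},
\]
where $c$ does not depend on $i_0$.

Consider $(nb^{1/2})^{1/2}\{\hat f_{n,b}(x)-\EE\hat f_{n,b}(x)\}$. It is a sum of $2^{i_0}$-dependent centered terms whose variances have a bounded sum. For fixed $x$, these terms are bounded by a multiple of $(nb^{1/2})^{-1/2}$, which tends to $0$. The sum is thus asymptotically normal, by the central limit theorem for finitely dependent arrays \citep{Orey1958}. Using $\EE|U|^p\geq2^{-p}\EE|U-\EE U|^p$ and Fatou's lemma, we get
\[
\liminf_{n\to\infty}\,\varphi_n^{-p}R_n(\hat f_{n,b},\cP_a)^p\geq c\int_{2^{-ai_0}/2}^{1/2}x^{-p\zeta/2}\rd x.
\]
Letting $i_0\to\infty$ shows that $p\zeta<2$.

\bigskip
\textbf{Step 3: Necessity of (iii).}
Suppose further that $p>2$ and that \eqref{eq:iii} fails. Since $p\zeta<2$,
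\[
\beta(p-2)<2(p-1)\zeta-2<(p-2)\zeta,
\]
so $\beta<\zeta$.

Take a single type, with $\ell=\lceil b^{-1/a}\rceil$ and $w=c_0b$, whose mark is the uniform law on $[b,2b]$. For small $c_0$ and a suitable background, the law belongs to $\cP_a$ and has marginal density $f_0$. Here $a>2$, so $\ell=o(n)$. Moreover, $nb/\ell\asymp b^{\zeta-\beta}\to0$.

With probability at least $cnb/\ell$, exactly one episode meets $\{1,\ldots,n\}$ and it lies inside this set. One has $K_b(x,y)\geq e^{-2}/b$ for $x\in[0,b]$ and $y\in[b,2b]$. On that event, $\hat f_{n,b}\geq e^{-2}\ell/(nb)$ on $[0,b]$, and this bound tends to infinity. Therefore
\[
R_n(\hat f_{n,b},\cP_a)^p\geq c\,b\,\{\ell/(nb)\}^{p-1}\asymp b^{\beta(p-1)+1-(p-1)\zeta}.
\]
This is of larger order than $b^{\beta p/2}\asymp\varphi_n^p$, a contradiction. The proof of Theorem~\ref{thm:gamma} is complete.

\appendix

\section{Proofs of technical lemmas}\label{app}

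\begin{proof}[Proof of Lemma~\ref{lem:hilbert}]
By approximation, assume that $F$ and $G$ take finitely many values $x_i$ and $y_j$. Put
\[
a_{ij}=\PP(F=x_i,G=y_j)-\PP(F=x_i)\PP(G=y_j).
\]
For all signs $s_i,t_j$, one has $|\sum a_{ij}s_it_j|\leq4\alpha\{\sigma(F),\sigma(G)\}$. Grothendieck's inequality, whose constant is less than $2$, then bounds $|\Cov(F,G)|=|\sum a_{ij}\langle x_i,y_j\rangle|$ as claimed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
For $x\in\R^D$, define $\Phi(x)\in L^2(\{1,\ldots,D\}\times\R)$ by
\[
\Phi(x)(k,u)=\ind\{u<x_k\}-\ind\{u<0\}.
\]
Then $\Phi(0)=0$ and $\|\Phi(x)-\Phi(y)\|^2=\|x-y\|_{\ell^1}$.

After appending zeros, assume that $T$ is a power of $2$. Let $e_r$ be the supremum of
\[
\Big|\EE\Big\|z+\sum_tY_t\Big\|_{\ell^1}-\EE\Big\|z+\sum_tY_t^\ast\Big\|_{\ell^1}\Big|
\]
over $z\in\R^D$ and over runs of $2^r$ consecutive indices $t$. Clearly $e_0=0$.

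Consider a run of length $2^{r+1}$, relabeled as $1-2^r,\ldots,2^r$. For $0\leq i\leq r+1$, put
\[
U_i=\sum_{1-2^r\leq t\leq1-2^i}Y_t,\qquad W_i=\sum_{2^i\leq t\leq2^r}Y_t.
\]
Thus $U_0$ and $W_0$ are the sums over the two halves, and $U_{r+1}=W_{r+1}=0$. Since $\|z+U_0+W_0\|_{\ell^1}=\|\Phi(z+U_0)-\Phi(-W_0)\|^2$, making the two halves independent changes its expectation by $2\Cov\{\Phi(z+U_0),\Phi(-W_0)\}$. This covariance equals $\sum_{i,j=0}^r\Cov(F_i,G_j)$, where
\[
F_i=\Phi(z+U_i)-\Phi(z+U_{i+1}),\qquad G_j=\Phi(-W_j)-\Phi(-W_{j+1}).
\]
Now $\|F_i\|^2=\|U_i-U_{i+1}\|_{\ell^1}\leq2^i$, and likewise $\|G_j\|^2\leq2^j$. Moreover, $F_i$ depends only on times $t\leq1-2^i$, and $G_j$ only on times $t\geq2^j$. These two sets of times are at distance at least $2^{\max(i,j)}$. By Lemma~\ref{lem:hilbert}, the change is at most
\[
16\sum_{i,j=0}^r2^{(i+j)/2}\bar\alpha(2^{\max(i,j)})\leq C\sum_{i=0}^r2^i\bar\alpha(2^i).
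\]

Once the halves are independent, condition on each in turn and replace the other by independent terms. This costs at most $2e_r$. Hence
\[
2^{-r-1}e_{r+1}\leq2^{-r}e_r+C\sum_{i=0}^r2^{i-r}\bar\alpha(2^i).
\]
Summing over $r$ gives $2^{-r}e_r\leq C\sum_i\bar\alpha(2^i)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:assouad}]
Round $s_A$, $h_A$ and $v_A$ down to powers of $2$. The assumptions are preserved, except that now $\e_A\leq(2h_A)^\beta$, and the additional assumption holds with $2v_A$ in place of $v_A$.

Dyadic cubes of total volume at most $2^{-d}$ can be packed into $[0,1/2)^d$, by placing the largest ones first. We may thus realize the regions as disjoint subsets of this cube, with $A$ a union of cells $Q$ of side $h_A$ and $|A|=s_A$. Partition the cells of $A$ into groups of volume $v_A$.

Let $\omega=(\omega_Q)$ be a vector of signs. A type $i\in I_A$ gets the weight $w_i=\mu_is_A$. To generate its mark, choose a group $G$ of $A$ uniformly, and draw independent signs $\xi_Q$, $Q\subseteq G$, with means $\delta_i\omega_Q$. The mark is the density
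\[
H_i=v_A^{-1}\sum_{Q\subseteq G}(\ind_Q+\xi_Q\chi_Q).
\]
Define the background by $(1-we^{-w})g=f_0-e^{-w}\sum_A\sum_{i\in I_A}\mu_i\ind_A$. This is a density, it does not depend on $\omega$, and it is bounded by $2\|f_0\|_\infty$. By Lemma~\ref{lem:episodes}, the marginal density is
\[
f_\omega=f_0+e^{-w}\sum_A\e_A\sum_{Q\subseteq A}\omega_Q\chi_Q.
\]
The bumps have disjoint supports and $\e_A\leq(2h_A)^\beta$, so $f_\omega\in\Sigma(\beta,L)$ for $L$ large depending only on $\beta$ and $d$. By (b), the law belongs to $\cP(\alpha)$.

Next consider the density of $(X_0,X_k)$. The two times are served by distinct episodes of types $i$ and $i'$ with probability at most $w_iw_{i'}$. A given time is served by type $i$ with probability at most $w_i$, and $\sum_iw_i\EE H_i\leq1$ pointwise. So the cases without a common episode contribute at most $(\|g\|_\infty+1)^2$. A common episode contributes at most
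\[
\sum_{i:\ell_i\geq2}w_i\,\EE\{H_i(x)H_i(y)\}\leq4\max_A\sum_{i\in I_A:\,\ell_i\geq2}\frac{\mu_i}{v_A}.
\]
This proves the last assertion of the lemma.

Let $\omega$ and $\omega'$ differ only at a cell $Q\subseteq A$. Reveal to the statistician all the episodes that meet $\{1,\ldots,n\}$, with their groups and signs. Given this information, the law of the sample does not depend on $\omega$. The expected number of revealed episodes of type $i\in I_A$ whose group contains $Q$ is
\[
(n+\ell_i-1)\frac{w_i}{\ell_i}\frac{v_A}{s_A}\leq\frac{2n\mu_iv_A}{\ell_i}.
\]
Each of them contributes $\delta_i\ln\{(1+\delta_i)/(1-\delta_i)\}\leq4\delta_i^2$ to the Kullback--Leibler divergence. By (c), this divergence is at most $1/2$. By Pinsker's inequality, so is the total variation distance between the two laws of the sample.

Given $f_n$, let $\hat\omega_Q$ be the sign for which $f_0\pm e^{-w}\e_A\chi_Q$ is closest to $f_n$ in $L^p(Q)$. If $\hat\omega_Q\neq\omega_Q$, then $\int_Q|f_n-f_\omega|^p\geq c|Q|\e_A^p$. Under the uniform prior on $\omega$, each such error has probability at least $1/4$. The proportion of errors, weighted by $|Q|\e_A^p$, thus has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. The same then holds for some fixed $\omega$.
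\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rosenthal}]
Interpolation between $L^1$ and $L^\infty$ shows that, for $r\geq1$,
\begin{equation}\label{eq:Ybounds}
\|Y_t\|_{L^r(I)}\leq Cv^{1/r-1},\qquad\EE|Y_t(x)|^r\leq Cv^{1-r}.
\end{equation}
Put $z_t(x)=|\EE\{Y_0(x)Y_t(x)\}|$ and $V(x)=\sum_{t\in\Z}z_t(x)$. Then $z_t\leq C/v$. Lemma~\ref{lem:hilbert} in $L^2(I)$, applied with a suitable sign function, gives $\int_Iz_t\leq C\min(\alpha_{|t|},s)/v$. Also, $\sum_t\min(\alpha_{|t|},s)^\theta\leq C\ell s^\theta$ whenever $a\theta>1$.

If $p\leq2$, use Jensen's inequality on $I$ and $\theta=1$. If $p>2$, use Minkowski's inequality in $L^{p/2}(I)$ and $\theta=2/p$. In both cases,
\begin{equation}\label{eq:V}
\int_IV(x)^{p/2}\rd x\leq Cs(\ell/v)^{p/2}.
\end{equation}
A sum of $k$ consecutive terms $Y_t(x)$ has variance at most $kV(x)$. This proves the lemma for $p\leq2$.

Let $2<p<4$, and write $\|\cdot\|$ for the norm of $L^p(I\times\Omega)$. For real $x$ and $y$,
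\[
|x+y|^p\leq|x|^p+|y|^p+p|x|^{p-2}xy+p|y|^{p-2}yx+C|xy|^{p/2}.
\]
Indeed, if $|y|\leq|x|$, expand $|x+y|^p$ around $x$, and note that $|x|^{p-2}y^2$ and $|x||y|^{p-1}$ are at most $|xy|^{p/2}$.

Let $S$ and $S'$ be sums of at most $k$ consecutive terms each, separated by a gap of length $k'$. Apply the last inequality to $S(x)$ and $S'(x)$, and integrate. By Lemma~\ref{lem:hilbert} and \eqref{eq:Ybounds}, making $S$ and $S'$ independent changes each of the last three terms by at most $C\alpha_{k'}k^pv^{1-p}$. Under independence, two of these terms vanish. Since $p/2\leq2$, the third is at most $C\int_I(kV)^{p/2}$. By \eqref{eq:V},
\begin{equation}\label{eq:two.blocks}
\|S+S'\|^p\leq\|S\|^p+\|S'\|^p+Cs(k\ell/v)^{p/2}+C\alpha_{k'}k^pv^{1-p}.
\end{equation}

Let $T_i$ be the largest norm of a sum of at most $2^i\ell$ consecutive terms. Put $D_1=s\ell^pv^{-p/2}$ and $D_2=s\ell^pv^{1-p}$. By \eqref{eq:Ybounds}, $T_0^p\leq CD_2$.

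Split a sum of at most $2^{i+1}\ell$ terms into its first $k=2^i\ell$ terms, the next $k'=2^{\lfloor i/2\rfloor}\ell$ terms, and the rest. Some of these parts may be shorter or empty. Since $\alpha_{k'}\leq C2^{-ia/2}s$, inequality \eqref{eq:two.blocks} yields
\[
T_{i+1}\leq\{2T_i^p+C_22^{ip/2}D_1+C_22^{i(p-a/2)}D_2\}^{1/p}+T_{\lfloor i/2\rfloor}
\]
for some constant $C_2$.

Put $\Psi_i=(2^{ip/2}D_1+2^iD_2)^{1/p}$. Choose a constant $x_0\geq1$ with $T_0\leq x_0\Psi_0$ and $x_0^p(2^{p/2}-2)\geq C_2$. Suppose that $T_j\leq x_i\Psi_j$ for all $j\leq i$, where $x_i\geq x_0$. Then
\[
2T_i^p+C_22^{ip/2}D_1\leq x_i^p\Psi_{i+1}^p,\qquad\Psi_{\lfloor i/2\rfloor}^p\leq2^{-i/2}\Psi_{i+1}^p.
\]
Hence $T_{i+1}\leq x_{i+1}\Psi_{i+1}$, with
\[
x_{i+1}=x_i\{1+C2^{i(p-1-a/2)/p}+2^{-i/(2p)}\}.
\]
Because $a>2(p-1)$, the sequence $(x_i)$ is bounded. If $n\geq\ell$, choosing $i$ with $n\leq2^i\ell<2n$ proves the lemma. If $n<\ell$, the triangle inequality and \eqref{eq:Ybounds} give the bound $Csv^{1-p}\leq Cs\{\ell/(nv)\}^{p-1}$ directly.
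\end{proof}

\end{document}
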